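\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Gi}{\mathcal G}
\newcommand{\Fl}{\mathfrak F}
\DeclareMathOperator{\dec}{dec}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Price of the Unsquared Norm in\\ PAC-Bayesian Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Loss Embeddings (ILE) reduce Structured prediction to vector-valued regression. Cantelobre, Guedj, P\'erez-Ortiz and Shawe-Taylor proved a PAC-Bayes excess risk bound for this approach, which favors low-dimensional embeddings, and derived two learning algorithms from it. We study the smallest worst-case excess risk that these algorithms can reach with unlimited data, when both the embedding in $\R^d$ and the posterior variance are optimized. On four or more labels, this floor is zero for the $0$--$1$ loss and its multiples. It is of order $d^{-1/3}$ for every other loss that vanishes exactly on correct predictions, and of order $d^{-1/2}$ for top-$k$ and other rank-based losses. For the Hamming loss on $\ell$ coordinates, decoded coordinate by coordinate, it is $(\ell/d)^{1/3}$ up to universal constants. No choice of embedding or variance schedule therefore makes the algorithms consistent for the Hamming loss, and approaching consistency requires a larger dimension.
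\end{abstract}

\section{Introduction}

In Structured prediction, the output is a combinatorial object such as a set of tags, a ranking or a graph. Task losses on such objects are hard to minimize directly. A common remedy is to embed the labels in a Euclidean space, fit a regressor to the embedded labels, and decode its values. The success of this remedy depends on the regression loss.

An example shows what can go wrong. A blurred photograph contains one bird, which belongs to one of three species with probabilities $0.48$, $0.26$ and $0.26$. Under the Hamming loss, it is best to leave all three species tags off. Least squares finds this answer: it returns the mean of the three tag vectors, whose coordinates are all below $1/2$. With the unsquared Euclidean norm, regression returns the geometric median instead. Since $0.48>0.26\sqrt3$, this is the first tag vector, and the first tag is wrongly switched on.

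The unsquared norm arises in the PAC-Bayes analysis of Implicit Loss Embeddings (ILE) by \citet{cantelobre}. Their two algorithms minimize its average under an isotropic Gaussian posterior, or a relaxation of this average. The example does not settle the behavior of these algorithms, for two reasons:
\begin{enumerate}
\item The posterior smooths the norm. A large variance makes the objective nearly quadratic, although it also makes the predictions noisy.
\item A task loss has many embeddings. Their dimension is free, and their geometry can be arbitrarily distorted.
\end{enumerate}
In this work, we determine how much can be gained from these two freedoms.

\paragraph{Consistency.}
A surrogate method is Fisher consistent when its population minimizer decodes to an optimal predictor. When this fails, the excess risk has a floor that more data cannot remove. We study this floor for the stochastic predictor drawn from the posterior, since this is the predictor that the PAC-Bayes bound controls.

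\paragraph{Prior work.}
The ILE framework and the consistency of its quadratic surrogate are presented in \citet{ciliberto}. \citet{osokin} and \citet{nowak19} quantify the advantage of the Hamming loss over the $0$--$1$ loss for quadratic surrogates, and \citet{giguere} give PAC-Bayes bounds for the regression approach. \citet{osokin} and \citet{struminsky} measure the level of inconsistency of a quadratic surrogate with restricted scores. Our floor is an analogue of that level for stochastic predictors. The task losses for which max-margin surrogates are consistent are studied by \citet{nowak22} and \citet{fei}.

Three works on the unsquared norm are closest to ours. \citet{cabannes-al} prove that the geometric median of one-hot vectors is consistent for the $0$--$1$ loss, and \citet[Sec.~10.C.1]{cabannes} asks for an extension to structured tasks. Our positive result for the $0$--$1$ loss is a smoothed version of theirs. \citet{gravin} show that the geometric median in $\R^d$ approximates the optimal $L_1$ cost within a worst-case factor $\Theta(d^{1/4})$. \citet[Thm.~3.2]{ding} show that a smooth radial loss which always recovers the mean is quadratic or constant. These two negative results concern a fixed geometry. They leave open whether another embedding, or some smoothing, can give the right \emph{decision}. We know of no earlier lower bound that holds over all embeddings and variances.

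\paragraph{Contributions.}
Our results hold for both algorithms of \citet{cantelobre}.
\begin{itemize}
\item We show that, on four or more labels and up to trivial modifications, the $0$--$1$ loss is the only loss whose floor is zero.
\item We prove a trichotomy with matching bounds. For every loss satisfying an indecomposability condition, the floor in dimension $d$ is $0$, $\Theta(d^{-1/2})$ or $\Theta(d^{-1/3})$. The condition holds whenever each label has a single best output.
\item For the Hamming loss on $\ell$ coordinates with coordinate-wise decoding, we show that the floor is $\Theta((\ell/d)^{1/3})$, uniformly in $\ell$ and $d$.
\item We extend the lower bounds to variances that change with the sample size. We also show that the excess risk bound, evaluated at the learned posterior, has a floor that does not depend on $d$.
\end{itemize}

Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:reweight} describes the population minimizers. Section~\ref{sec:main} proves the trichotomy and Section~\ref{sec:hamming} treats the Hamming loss. Section~\ref{sec:samples} returns to finite samples. Section~\ref{sec:discussion} compares the results with existing guarantees and lists what remains open.

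\section{Structured output Learning with Gaussian posteriors}\label{sec:setting}

This section introduces the two objectives, the floor, and the classes of losses that appear in our results.

\subsection{Task loss \& Implicit Loss Embedding}
Let $\Y$ be a set of $n$ labels, $\Z$ a finite set of outputs, and $\Delta:\Z\times\Y\to[0,1]$ a loss. We write $\Delta_z=\Delta(z,\cdot)\in\R^\Y$. Let $\Sigma$ be the simplex of distributions on $\Y$, with vertices $e_y$ and relative interior $\Sigma^\circ$. The \emph{regret} of $z$ under $p\in\Sigma$ is
\[
r(z,p)=\Delta_z\cdot p-\min_{z'}\Delta_{z'}\cdot p .
\]
Under a data distribution $\rho$ on $\mathcal X\times\Y$, the excess risk of $f:\mathcal X\to\Z$ is $\mathcal E(f)-\mathcal E(f^*)=\E_x\,r(f(x),\rho(\cdot|x))$.

An \emph{ILE in dimension $d$} is a pair of maps $\psi:\Z\to\R^d$ and $\varphi:\Y\to\R^d$ with $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$. We always take $d\ge2$. An ILE exists for every $d\geq n$: take $\psi(z)=\Delta_z$ and $\varphi(y)=e_y$, padded with zeros. The decoder is $\dec(u)\in\arg\min_z\langle\psi(z),u\rangle$. With $G\sim\mathcal N(0,I_d)$, we write
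\[
\varphi_y=\varphi(y),\quad \Phi q=\sum_yq_y\varphi_y,\quad D=\max_{y,y'}\norm{\varphi_y-\varphi_{y'}},\quad \omega=\E\max_z\langle\psi(z),G\rangle .
\]
Padding an ILE with zeros changes neither $D$ nor $\omega$.

\subsection{The two objectives \& the excess risk floor}
Let $X$ be a finite-dimensional feature map. Consider regressors $g(x)=VX(x)$ with $V\sim\mathcal Q=\mathcal N(W,\sigma^2I)$, and predictors $f=\dec\circ g$. The excess risk bound of \citet[Sec.~4.2]{cantelobre} holds with high probability over a sample of size $m$, and has the form
\begin{equation}\label{eq:source}
\E_{\mathcal Q}\,\mathcal E(f)-\mathcal E(f^*)\le 2c_\Delta\Big[\E_{\mathcal Q}\frac1m\sum_{i=1}^m\norm{g^*(x_i)-g(x_i)}+\mathrm{pen}_m\Big].
\end{equation}
Here $g^*(x)=\Phi\rho(\cdot|x)$ and $c_\Delta=\max_z\norm{\psi(z)}$. The penalty is non-negative and contains a term linear in $d$.

Since $g^*$ is unknown, \citet[Sec.~5]{cantelobre} replace $g^*(x_i)$ by $\varphi(y_i)$, using the triangle inequality. Their algorithms then minimize
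\begin{equation}\label{eq:objective}
\frac1m\sum_{i=1}^mL_{\sigma\norm{X(x_i)}}\big(WX(x_i)-\varphi(y_i)\big)+\lambda_m\norm W^2
\end{equation}
over $W$, where
\[
L_s(u)=\E\norm{u+sG}\quad(\texttt{MC-PB}),\qquad\text{or}\qquad L_s(u)=\sqrt{s^2d+\norm u^2}\quad(\texttt{Relaxed-PB}).
\]
They take $\lambda_m\propto m^{\alpha-1}$, and either $\sigma=1$ or $\sigma\propto m^{1/2-\alpha}$. Their penalty can vanish only for $0<\alpha<1$, and then $\lambda_m\to0$.

With unlimited data and an unrestricted mean regressor, the objective is minimized separately at each input. For a conditional distribution $p$ and a noise level $s>0$, we therefore define
\[
u(p)=\arg\min_u\sum_yp_yL_s(u-\varphi_y),\qquad \hat z_p=\dec(u(p)+sG),\qquad \Gi(p)=\E\,r(\hat z_p,p).
\]
The minimizer is unique by Lemma~\ref{lem:weights} below. If $\norm{X(x)}=1$ for all $x$, the excess risk of the stochastic predictor is $\E_x\Gi(\rho(\cdot|x))$, with $s=\sigma$.

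\begin{definition}[Excess risk floor]
For either choice of $L_s$, the floor of $\Delta$ in dimension $d$ is
\[
\Fl_d(\Delta)=\inf_{\text{ILE in }\R^d}\ \inf_{s>0}\ \sup_{p\in\Sigma}\ \Gi(p).
\]
\end{definition}
Every statement below holds for both choices.

\subsection{Geometry of the task loss}
We call $\Delta$ \emph{reduced} if two conditions hold. First, every output is the unique optimum for some $p$. Second, there are no two labels $y\ne y'$ for which $\Delta(\cdot,y)-\Delta(\cdot,y')$ is constant. Any loss can be reduced by discarding unnecessary outputs and merging labels that play the same role.

For a reduced loss, the \emph{cells} $K_z=\{p\in\Sigma:r(z,p)=0\}$ form a polyhedral subdivision of $\Sigma$ \citep[see, for example,][]{finocchiaro}. In the interior $K_z^\circ$ of a cell, $z$ is the only optimum. A \emph{wall} is a common facet $K_z\cap K_{z'}$ of two cells, and its \emph{normal} is $v=\Delta_z-\Delta_{z'}$. A normal has entries of both signs. The relative interior of a wall lies in $\Sigma^\circ$, and only $z$ and $z'$ are optimal there.

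\begin{definition}[Classes of losses]
Let $\Delta$ be reduced.
\begin{itemize}
\item $\Delta$ is of \emph{$0$--$1$ type} if $\Z$ can be identified with $\Y$ so that $\Delta(z,y)=c\,\mathbb I(z\ne y)+b(y)$, with $c>0$.
\item $\Delta$ is \emph{rank-based} if every wall normal is a multiple of some $e_a-e_b$.
\item A \emph{module} is a set $M\subsetneq\Y$ with $|M|\ge2$ such that every wall normal is constant on $M$ or zero outside $M$. The loss is \emph{prime} if it has no module.
\item A label $b$ is \emph{tied} if $\Delta(\cdot,b)$ has at least two minimizers.
\end{itemize}
\end{definition}

Rank-based subdivisions coarsen the braid arrangement, as the normal fans of generalized permutohedra do \citep{postnikov}. The words module and prime are borrowed from the modular decomposition of graphs.

\begin{example}\label{ex:topk}
In top-$k$ classification, outputs are $k$-subsets of $\Y$ and $\Delta(z,y)=\mathbb I(y\notin z)$. Adjacent cells differ by one swap, so the loss is rank-based. For $2\le k<n$ it has tied labels, so it is not of $0$--$1$ type.
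\end{example}

\begin{prop}[Structure of losses]\label{prop:structure}
Let $\Delta$ be reduced, with $n\geq3$.
\begin{enumerate}
\item[(a)] If $\Delta$ is rank-based, each chamber $\{p\in\Sigma:p_{y_1}\ge\dots\ge p_{y_n}\}$ lies in one cell.
\item[(b)] If no label is tied, $\Delta$ is prime.
\item[(c)] If no label is tied and $\Delta$ is rank-based, it is of $0$--$1$ type.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The interior of a chamber is connected and meets no wall.

(b) Let $z_b$ denote the best output for label $b$. Suppose that $M$ is a module, and fix $b\notin M$ and $z\in\Z$. For generic $p\in K_z^\circ$, no normal is orthogonal to $p$, and the segment from $e_b$ to $p$ leads from $K_{z_b}$ to $K_z$ through relative interiors of walls. A normal $v$ that is zero outside $M$ satisfies $v\cdot e_b=0\ne v\cdot p$, so its wall is not crossed. Hence $\Delta_z-\Delta_{z_b}$ is a sum of normals that are constant on $M$. This holds for every $z$, so $\Delta$ is not reduced.

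(c) By (a), the set $S_a=\{p:p_a=\max_yp_y\}$ lies in $K_{z_a}$. These sets cover $\Sigma$, so every output is some $z_a$. The vector $\Delta_{z_a}-\Delta_{z_b}$ is orthogonal to $S_a\cap S_b$, which spans the hyperplane $p_a=p_b$. It therefore equals $c_{ab}(e_b-e_a)$, with $c_{ab}=c_{ba}\ge0$. Summing around each triple of labels shows that all the $c_{ab}$ have one value $c$. This value is positive because $\Delta$ is reduced. Finally, $\Delta_{z_a}+ce_a$ does not depend on $a$, which is the claim.
\end{proof}

\section{A reweighting view of the two objectives}\label{sec:reweight}

In this section, we show that both algorithms make a noisy Bayes decision for a distorted label distribution. The distortion is governed by
\[
\beta=s^2(d+2)\quad(\texttt{MC-PB}),\qquad \beta=s^2d\quad(\texttt{Relaxed-PB}).
\]

\begin{lemma}[Weights]\label{lem:weights}
The function $L_s$ is strictly convex, and $\nabla L_s(u)=u/R(\norm u^2)$. Here $R$ is positive and real-analytic on $[0,\infty)$, depends continuously on $s$, and satisfies
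\begin{gather}
\frac1{2(\beta+t)}\le\frac{R'(t)}{R(t)}\le\frac1{2\beta},\label{eq:logder}\\
\sqrt{s^2(d-1)+t}\le R(t)\le\sqrt{\beta+t}.\label{eq:size}
\end{gather}
\end{lemma}

\begin{proof}
For \texttt{Relaxed-PB}, $R(t)=\sqrt{\beta+t}$. For \texttt{MC-PB}, we use
\[
\norm u=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\tau\norm u^2}}{\tau^{3/2}}\,\mathrm d\tau,\qquad
\E e^{-\tau\norm{u+sG}^2}=\frac{e^{-\tau\norm u^2/(1+2s^2\tau)}}{(1+2s^2\tau)^{d/2}}.
\]
Differentiating in $u$ and substituting $\theta=2s^2\tau/(1+2s^2\tau)$ gives
\[
\frac1{R(t)}=\frac1{s\sqrt{2\pi}}\int_0^1\theta^{-1/2}(1-\theta)^{(d-1)/2}e^{-\theta t/(2s^2)}\,\mathrm d\theta .
\]
Thus $R$ is positive and analytic, and $R(t)/\sqrt t\to1$ as $t\to\infty$. Let $\E_t$ denote the average over $\theta$ with density proportional to the integrand, so that $R'/R=\E_t\theta/(2s^2)$. The function $\theta^{1/2}(1-\theta)^{(d\pm1)/2}e^{-\theta t/(2s^2)}$ vanishes at $0$ and at $1$. Integrating its derivative, for each sign, yields
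\[
1=(d+2)\,\E_t\theta+\frac t{s^2}\E_t[\theta(1-\theta)],\qquad
1=(d-1)\,\E_t\frac\theta{1-\theta}+\frac t{s^2}\E_t\theta .
\]
The first identity gives \eqref{eq:logder}. The second gives $R'/R\le 1/(2s^2(d-1)+2t)$. Hence $R(t)/\sqrt{\beta+t}$ is non-decreasing and $R(t)/\sqrt{s^2(d-1)+t}$ is non-increasing. Both tend to $1$, which proves \eqref{eq:size}.

For both objectives we have $2tR'(t)/R(t)<1$. Strict convexity follows, since
\begin{equation}\label{eq:hessian}
\nabla^2L_s(u)=\frac1{R(t)}\Big(I-\frac{2R'(t)}{R(t)}uu^\top\Big),\qquad t=\norm u^2 .
\end{equation}
\end{proof}

For $q\in\Sigma$, let $t_y(q)=\norm{\Phi q-\varphi_y}^2\le D^2$, and define $P(q)\in\Sigma$ by
\begin{equation}\label{eq:P}
P(q)_y=\frac{q_yR(t_y(q))}{\sum_{y'}q_{y'}R(t_{y'}(q))}.
\end{equation}
This is the fixed-point equation of \citet{weiszfeld}, solved for the distribution.

\begin{lemma}[Reweighting]\label{lem:reweight}
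The map $P$ sends $\Sigma$ onto $\Sigma$. If $p=P(q)$, then $u(p)=\Phi q$, and so
\begin{equation}\label{eq:scores}
\hat z_p=\arg\min_z\big\{\Delta_z\cdot q+s\langle\psi(z),G\rangle\big\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\E\,r(\hat z_p,q)\le s\omega$;
\item[(b)] $\norm{p-q}_1\le D^2/\beta$;
\item[(c)] if $\beta\ge2D^2$, then $\norm{u(p)-u(p')}\le2D\norm{p-p'}_1$ for all $p'\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first-order condition for $u=u(p)$ is $\sum_yp_y(u-\varphi_y)/R(\norm{u-\varphi_y}^2)=0$. It says that $u=\Phi q$ with $q_y\propto p_y/R(\norm{u-\varphi_y}^2)$, and then $p=P(q)$. Conversely, for any $q$, the point $\Phi q$ satisfies this condition for $P(q)$.

(a) If $z$ is optimal for $q$, then \eqref{eq:scores} gives $r(\hat z_p,q)\le s\langle\psi(z)-\psi(\hat z_p),G\rangle$. Take expectations and use the symmetry of $G$.

(b) By \eqref{eq:logder}, $p_y\ge e^{-D^2/(2\beta)}q_y$ for all $y$. Thus $\norm{p-q}_1\le2(1-e^{-D^2/(2\beta)})\le D^2/\beta$.

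(c) Work on the convex hull of the $\varphi_y$. By \eqref{eq:logder} and \eqref{eq:hessian}, the objective is strongly convex there, with modulus $1/(2R(D^2))$. Since $L_s$ is convex and radial, each $\nabla L_s(u-\varphi_y)$ has norm at most $D/R(D^2)$. The gradients of the objectives for $p$ and $p'$ therefore differ by at most $D\norm{p-p'}_1/R(D^2)$, and the claim follows.
\end{proof}

We will also use \eqref{eq:P} with $s=0$. In that case we set $L_0=\norm\cdot$, $\beta=0$ and $R(t)=\sqrt t$. If $D>0$, the map $P$ is still defined and continuous on $\Sigma^\circ$.

\section{Analysis of consistency}\label{sec:main}

We now state the main result. We then prove the upper bounds, a lower bound for tied labels, and a rigidity property from which the $d^{-1/3}$ lower bound follows.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Delta$ be reduced, with $n\ge4$. There are constants $c,C>0$, depending only on $\Delta$, such that for all $d\ge n$:
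\begin{enumerate}
\item[(a)] if $\Delta$ is of $0$--$1$ type, then $\Fl_d(\Delta)=0$;
\item[(b)] if $\Delta$ is rank-based and not of $0$--$1$ type, then $cd^{-1/2}\le\Fl_d(\Delta)\le Cd^{-1/2}$;
\item[(c)] if $\Delta$ is prime and not rank-based, then $cd^{-1/3}\le\Fl_d(\Delta)\le Cd^{-1/3}$.
\end{enumerate}
All remaining losses satisfy $cd^{-1/2}\le\Fl_d(\Delta)\le Cd^{-1/3}$. The lower bounds also hold for $2\le d<n$, whenever an ILE exists in dimension $d$.
\end{theorem}

\begin{corollary}\label{cor:proper}
Suppose that $\Z=\Y$, that $n\ge4$, and that $\Delta(z,y)=0$ if and only if $z=y$. Then either $\Delta$ is a multiple of the $0$--$1$ loss, or $\Fl_d(\Delta)=\Theta(d^{-1/3})$.
\end{corollary}

Indeed, such a loss is reduced and has no tied label, so Proposition~\ref{prop:structure} places it in case (a) or (c). The corollary covers every non-uniform metric on four or more points. This includes the usual Hamming, Jaccard, Kendall and edit distances.

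\subsection{Upper bounds}\label{sec:upper}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Since $\Delta$ takes values in $[0,1]$, we have $r(z,p)\le r(z,q)+\norm{p-q}_1$. By Lemma~\ref{lem:reweight}, every ILE satisfies
\begin{equation}\label{eq:upper}
\sup_p\Gi(p)\le s\omega+\frac{D^2}{s^2d}.
\end{equation}
From now on we use the padded one-hot embedding, for which $D^2=2$ and $\omega$ does not depend on $d$. The choice $s=d^{-1/3}$ gives the general upper bound.

Let $p=P(q)$, so that $u(p)=q$. We claim that $p_a\ge p_b$ implies $q_a\ge q_b$. Otherwise $L_s(q-e_a)>L_s(q-e_b)$. Exchanging coordinates $a$ and $b$ of $q$ exchanges these two values and leaves the other $L_s(q-e_y)$ unchanged. This does not increase the objective, which contradicts uniqueness.

By \eqref{eq:P}, $q_y=p_yw_y$ with $w_y\propto1/R(\norm q^2+1-2q_y)$ and $\sum_yp_yw_y=1$. So $w$ is ordered like $p$, and its largest entry is at least $1$. By \eqref{eq:logder}, every $w_y$ is at least $e^{-1/\beta}$.

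Suppose that $\Delta$ is of $0$--$1$ type, and let $a$ be a mode of $p$. Then $q_a-q_z\ge w_a(p_a-p_z)\ge p_a-p_z$, so $r(z,p)\le r(z,q)$ for all $z$. Hence $\Gi(p)\le s\omega$, and we let $s\to0$.

Suppose that $\Delta$ is rank-based. Take $s=d^{-1/2}$, so that $\beta\ge1$. The vector $q-e^{-1}p$ has entries $p_y(w_y-e^{-1})$, which are non-negative and ordered like $p$. By Proposition~\ref{prop:structure}(a), one output $z^*$ is optimal on a chamber containing $p$, and
\[
(\Delta_z-\Delta_{z^*})\cdot(q-e^{-1}p)\ge0\qquad\text{for all }z.
\]
Thus $r(z,p)\le e\,r(z,q)$, and $\Gi(p)\le e\omega d^{-1/2}$.
\end{proof}

The padded coordinates are essential in \eqref{eq:upper}. Posterior noise in them smooths the objective, while the decoder ignores them.

\subsection{Lower bound for tied labels}
The next proof is Le Cam's two-point argument. We use the standard bound
\begin{equation}\label{eq:tv}
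\mathrm{TV}\big(\mathcal N(u,s^2I),\mathcal N(u',s^2I)\big)\le\frac{\norm{u-u'}}{2s}.
\end{equation}

\begin{prop}[Tied labels]\label{prop:tie}
If a reduced loss has a tied label, then $\Fl_d(\Delta)\ge cd^{-1/2}$, where $c>0$ depends only on $\Delta$.
\end{prop}

\begin{proof}
Let $z_1\ne z_2$ both minimize $\Delta(\cdot,b)$. Fix $\bar p^{\,i}\in K_{z_i}^\circ$ and $\gamma>0$ such that $r(z,\bar p^{\,i})\ge\gamma$ for all $z\ne z_i$. Set
\[
\eta=\frac1{8\sqrt d},\qquad p^i=(1-\eta)e_b+\eta\bar p^{\,i}.
\]
Then $r(z,p^i)\ge\eta\gamma$ for all $z\ne z_i$.

By \eqref{eq:size}, $\norm{\nabla L_s}\le1$. The first-order condition therefore gives
\begin{equation}\label{eq:force}
\norm{\nabla L_s(u(p^i)-\varphi_b)}\le\frac\eta{1-\eta}\le\frac1{4\sqrt d}.
\end{equation}
On the other hand, if $\norm u\ge s/2$, then \eqref{eq:size} gives $\norm{\nabla L_s(u)}\ge(4d+9)^{-1/2}\ge1/(3\sqrt d)$. So both $u(p^i)$ lie within $s/2$ of $\varphi_b$. By \eqref{eq:tv},
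\[
\Prob(\hat z_{p^1}\ne z_1)+\Prob(\hat z_{p^2}\ne z_2)\ge\tfrac12 .
\]
Hence $\max_i\Gi(p^i)\ge\eta\gamma/4$.
\end{proof}

\subsection{Rigidity of the walls}
To decide correctly, the reweighting $P$ must preserve the walls. We show that, among prime losses, only rank-based ones allow this. The statement permits points to coincide or to be collinear, because we will apply it to limits of embeddings.

\begin{prop}[Rigidity]\label{prop:rigid}
Let $\Delta$ be reduced and prime, with $n\ge4$. Let $(\varphi_y)_{y\in\Y}$ be points of a Euclidean space, not all equal. Let $R$ be $t\mapsto t$, or $t\mapsto\sqrt t$, or an increasing real-analytic function on $[0,\infty)$ with $R(t)=\sqrt t+o(1)$ at infinity. Suppose that, for every wall with normal $v$, the function
\[
F_v(q)=\sum_yv_yq_yR\big(\norm{\Phi q-\varphi_y}^2\big)
\]
vanishes on the relative interior of that wall. Then $\Delta$ is rank-based.
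\end{prop}

\begin{proof}
Let $A_v=\{q\in\R^\Y:\sum_yq_y=1,\ v\cdot q=0\}$ be the affine hull of the wall. Call the wall \emph{exceptional} if $R(t)=\sqrt t$, all the $\varphi_y$ are collinear, and $\Phi$ is not constant on $A_v$. A \emph{cluster} is a maximal set of labels with the same $\varphi_y$.

\emph{Step 1: if the wall is not exceptional, then $F_v=0$ on all of $A_v$.}
Unless $R(t)=\sqrt t$, this follows by analytic continuation. Suppose that $R(t)=\sqrt t$, and let $U=\Phi A_v$.
\begin{itemize}
\item If $\dim U=0$, then $F_v$ is affine on $A_v$.
\item If $\dim U\ge2$, then $F_v$ is continuous, and analytic outside finitely many affine subspaces of codimension at least two. Their complement is connected and dense.
\item If $\dim U=1$, then $F_v$ is analytic unless $\varphi_y\in U$ for some $y$ with $v_y\ne0$. In that case $A_v$ and $e_y$ affinely span $\{\sum_y q_y=1\}$. All the points then lie on $U$, and the wall is exceptional.
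\end{itemize}

\emph{Step 2: an identity for non-exceptional walls.}
We claim that
\begin{equation}\label{eq:quadratic}
\Big\langle\Phi\xi,\sum_yv_y\xi_y\varphi_y\Big\rangle=0\qquad\text{whenever }\sum_y\xi_y=0\text{ and }v\cdot\xi=0.
\end{equation}
We may assume that $\Phi\xi\ne0$. Fix $q\in A_v$, put $q^\tau=q+\tau\xi$, and let $\tau\to\infty$. Since $v\cdot q^\tau=0$, any part of $R(\norm{\Phi q^\tau-\varphi_y}^2)$ that does not depend on $y$ cancels in $F_v(q^\tau)$. If $R(t)=t$, the coefficient of $\tau^2$ in $F_v(q^\tau)$ is $-2$ times the left side of \eqref{eq:quadratic}. Otherwise,
\[
R\big(\norm{\Phi q^\tau-\varphi_y}^2\big)=\norm{\Phi q^\tau}-\frac{\langle\Phi\xi,\varphi_y\rangle}{\norm{\Phi\xi}}+o(1).
\]
Then $F_v(q^\tau)/\tau$ tends to $-1/\norm{\Phi\xi}$ times the left side of \eqref{eq:quadratic}. In both cases, Step 1 proves the claim.

Now suppose that $v_a\ne v_{a'}$ for two labels of one cluster, and let $y$ lie outside this cluster. There is an admissible $\xi$ supported on $\{a,a',y\}$ with $\xi_y=1$. For this $\xi$, \eqref{eq:quadratic} reads $v_y\norm{\varphi_y-\varphi_a}^2=0$. So, for each cluster, $v$ is constant on it or zero outside it.

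\emph{Step 3: exceptional walls.}
Let $x_y$ be the abscissa of $\varphi_y$ on the line. Take $q^0$ in the relative interior of the wall with $x\cdot q^0\ne x_y$ for all $y$. Such points are dense in the wall. Put $\pi_y=\operatorname{sign}(x_y-x\cdot q^0)$. With products of vectors taken entrywise, the hypothesis near $q^0$ reads
\[
(v\pi x)\cdot q=\big((v\pi)\cdot q\big)(x\cdot q).
\]
This polynomial identity extends to $A_v$. Its left side is affine and $x\cdot q$ is not constant, so $(v\pi)\cdot q$ equals a constant $\kappa$ on $A_v$. Linear forms that vanish on $A_v$ are multiples of $v$. Hence, for some scalars $\theta$ and $\theta'$,
\[
v\pi=\kappa\mathbf 1+\theta v,\qquad v\pi x=\kappa x+\theta'v,\qquad\text{and so}\qquad\theta\,vx=\theta'v .
\]
If $\theta\ne0$, then $v$ is supported on one cluster. If $\theta=0$, then $v=\kappa\pi$. Again, for each cluster, $v$ is constant on it or zero outside it.

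\emph{Step 4: conclusion.}
By Steps 2 and 3, a cluster with two or more labels would be a module. The points $\varphi_y$ are therefore distinct.

Consider a non-exceptional wall, and labels with $v_a>0>v_b$. At the point $q\in A_v$ supported on $\{a,b\}$, the equation $F_v(q)=0$ gives
\[
R\big(q_b^2\norm{\varphi_a-\varphi_b}^2\big)=R\big(q_a^2\norm{\varphi_a-\varphi_b}^2\big).
\]
Thus $q_a=q_b$ and $v_a=-v_b$, so all nonzero entries of $v$ have the same magnitude. If $v_a=v_{a'}\ne0$ with $a\ne a'$, then $\xi=e_a-e_{a'}$ contradicts \eqref{eq:quadratic}. Hence $v$ is a multiple of some $e_a-e_b$.

It remains to rule out exceptional walls. If one exists, we can number the labels so that $x_1<\dots<x_n$. Every wall is then exceptional. Indeed, for $v\propto e_a-e_b$ the set $A_v$ contains $n-2\ge2$ vertices of $\Sigma$, so $\Phi$ is not constant on it.

By Step 3, each wall now lies in a hyperplane $B_i=\{q_1+\dots+q_i=1/2\}$, and $x\cdot q\in[x_i,x_{i+1}]$ on that wall. Distinct $B_i$ do not meet in $\Sigma^\circ$. A wall can end inside $\Sigma^\circ$ only where it meets a wall in another hyperplane. So each wall is a whole section $B_i\cap\Sigma$, and contains $(e_1+e_n)/2$. Both $i=1$ and $i=n-1$ occur, since otherwise $\{1,2\}$ or $\{n-1,n\}$ is a module. Therefore
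\[
\frac{x_1+x_n}2\in[x_1,x_2]\cap[x_{n-1},x_n].
\]
This intersection is empty for $n\ge4$.
\end{proof}

\begin{lemma}[Bias under bounded smoothing]\label{lem:bias}
Let $\Delta$ be reduced, prime and not rank-based, with $n\ge4$. Take ILEs in dimensions $d_j$ with $D_j=1$, and noise levels $s_j\ge0$ such that $\beta_j$ is bounded. Then there are $z\in\Z$ and $q\in K_z^\circ$ for which $r(z,P_j(q))$ does not tend to $0$.
\end{lemma}

\begin{proof}
Suppose not. Once $R_j$ is given, $P_j$ depends on the embedded points only through their mutual distances. We may thus place these points in the unit ball of $\R^n$. Along a subsequence, they converge to a configuration of diameter $1$, and $\beta_j\to\beta_\infty$.

If $s_j\to0$, then \eqref{eq:size} gives $R_j(t)\to\sqrt{\beta_\infty+t}$. Otherwise, along a further subsequence, $s_j$ has a positive limit and $d_j$ is constant. In both cases $R_j$ converges uniformly on $[0,1]$ to a function allowed in Proposition~\ref{prop:rigid}.

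The limit map $P$ is continuous on $\Sigma^\circ$ and sends each $K_z^\circ$ into $K_z$. It therefore sends the relative interior of each wall into that wall. This means that $v\cdot P(q)=0$ there, that is, $F_v(q)=0$. Proposition~\ref{prop:rigid} gives a contradiction.
\end{proof}

\subsection{Lower bound over all embeddings}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:structure}, the losses in (b) and the losses that are not prime have a tied label. Proposition~\ref{prop:tie} covers them, and it remains to prove (c).

Suppose that (c) fails. Then there is a sequence of ILEs, noise levels and numbers $\varepsilon>0$ such that
\[
\sup_p\Gi(p)\le\varepsilon\qquad\text{and}\qquad\varepsilon^3d\to0.
\]
We omit the index of the sequence. Multiplying $\varphi$ and $s$ by one factor, and dividing $\psi$ by it, does not change $\Gi$. So we may assume that $D=1$. Passing to a subsequence, either $\beta$ is bounded or $\beta\to\infty$.

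\emph{Case 1: $\beta$ is bounded.}
Fix $z\ne z'$ and $p\in K_z^\circ$. Since $\varepsilon\to0$, we have $\Prob(\hat z_p\ne z)\to0$. The scores of $z$ and $z'$ in \eqref{eq:scores} have means that differ by at most $1$, so
\[
\Prob(\hat z_p\ne z)\ge\Prob\big(s\norm{\psi(z)-\psi(z')}G_1>1\big).
\]
It follows that $s\norm{\psi(z)-\psi(z')}\to0$ for all pairs. Now fix any $z$ and $q\in K_z^\circ$. By \eqref{eq:scores}, $\Prob(\hat z_{P(q)}=z)\to1$. Hence $r(z,P(q))\to0$, contradicting Lemma~\ref{lem:bias}.

\emph{Case 2: $\beta\to\infty$.}
As before, we may assume that the embedded points converge, up to isometries, to a configuration of diameter $1$. Fix a wall with normal $v=\Delta_z-\Delta_{z'}$, and a point $p$ in its relative interior. Fix $\xi$ with $\sum_y\xi_y=0$ and $v\cdot\xi=1$. Put $p^\pm=p\pm4\varepsilon\xi$, and write $p^\pm=P(q^\pm)$.

Far enough along the sequence, every output other than $z$ has regret at least $4\varepsilon$ at $p^-$. The same holds for $z'$ at $p^+$. Thus
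\begin{equation}\label{eq:sides}
\Prob(\hat z_{p^-}=z)\ge\tfrac34,\qquad\Prob(\hat z_{p^+}=z')\ge\tfrac34 .
\end{equation}
The two laws are at total variation distance at least $1/2$. By \eqref{eq:tv} and Lemma~\ref{lem:reweight}(c),
\[
s\le\norm{u(p^+)-u(p^-)}\le16\varepsilon\norm\xi_1 .
\]
Since $\beta\le2s^2d$, we obtain $\varepsilon\beta=O(\varepsilon^3d)\to0$.

The noise in \eqref{eq:scores} is symmetric, so \eqref{eq:sides} also gives $v\cdot q^-\le0\le v\cdot q^+$. By \eqref{eq:logder}, $R(0)/R(t)=1-t/(2\beta)+O(\beta^{-2})$ uniformly on $[0,1]$. By \eqref{eq:P}, $v\cdot q^\pm$ has the sign of
\[
2\beta\sum_yv_yp^\pm_y\frac{R(0)}{R(t_y(q^\pm))}=\pm8\varepsilon\beta-\sum_yv_yp^\pm_y\,t_y(q^\pm)+O(1/\beta).
\]
Both $p^\pm$ and $q^\pm$ tend to $p$, by Lemma~\ref{lem:reweight}(b). The two sign conditions therefore give
\[
\sum_yv_yp_y\norm{\Phi p-\varphi_y}^2=0
\]
in the limit configuration. The wall and the point $p$ were arbitrary. Proposition~\ref{prop:rigid} with $R(t)=t$ shows that $\Delta$ is rank-based, a contradiction.
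\end{proof}

The assumption $n\ge4$ cannot be dropped.

\begin{example}[Three ordered labels]
Let $\Y=\Z=\{-1,0,1\}$ and $\Delta(z,y)=|z-y|/2$. This loss is prime and not rank-based, yet $\Fl_d(\Delta)=0$ for all $d\ge3$.

To see this, take $\varphi^j(y)=(1,y,\mathbb I(y=0)/j)$, padded with zeros. These vectors are linearly independent, so a matching $\psi^j$ exists. Choose $s_j\to0$ with $s_j\omega_j\to0$. By Lemma~\ref{lem:reweight}(a) and compactness, it suffices to check the following: if $q^j\to q$ and $P_j(q^j)\to p$, then every output optimal for $q$ is optimal for $p$.

The objectives converge uniformly on bounded sets, so $\bar y=q_1-q_{-1}$ minimizes $x\mapsto\sum_yp_y|x-y|$ over $\R$. By symmetry, let $\bar y\geq0$. If $\bar y=1$, the only optimum for $q$ is $1=\bar y$. If $0<\bar y<1$, both $0$ and $1$ are optimal for $p$, and $-1$ is not optimal for $q$. If $\bar y=0<q_0$, the only optimum for $q$ is $0=\bar y$. If $\bar y=q_0=0$, then \eqref{eq:P} gives $p=q$.
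\end{example}

\section{Floor dependence on $\ell$ in multi-label classification}\label{sec:hamming}

The constants of Theorem~\ref{thm:main} depend on the loss. In this section, we make the dependence explicit for the Hamming loss, which is the main example of \citet{cantelobre}. Let $\Y=\Z=\{-1,1\}^\ell$ and
\[
H(z,y)=\frac12-\frac1{2\ell}\sum_{k=1}^\ell z_ky_k .
\]
This matrix has rank $\ell+1$, so an ILE requires $d\ge\ell+1$. We call an ILE \emph{coordinate-wise} if $\psi$ is affine in $z$, so that each coordinate is decoded separately. The map $\varphi$ need not be affine. The embedding of \citet{cantelobre} is coordinate-wise, with $d=2\ell+1$.

\begin{theorem}[Hamming floor]\label{thm:hamming}
For all $\ell\ge3$ and $d\ge\ell+1$,
\[
\frac1{330}\Big(\frac\ell d\Big)^{1/3}\le\inf\ \sup_{p\in\Sigma}\Gi(p)\le2\Big(\frac\ell d\Big)^{1/3},
\]
where the infimum is over all coordinate-wise ILEs of $H$ in $\R^d$ and all $s>0$.
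\end{theorem}

\begin{proof}
For the upper bound, pad $\varphi(y)=(1,y)$ and $\psi(z)=(\frac12,-\frac z{2\ell})$ with zeros. Then $D^2=4\ell$ and $\omega\le1/2$. Take $s=2(\ell/d)^{1/3}$ in \eqref{eq:upper}.

For the lower bound, let $\varepsilon=\sup_p\Gi(p)$, and write $\psi(z)=\psi_0-\frac1{2\ell}\sum_kz_ka_k$. Comparing coefficients gives $\langle a_k,\varphi(y)\rangle=y_k$. Let $\mu_k(p)=\sum_yp_yy_k$ and $\nu_k=s\norm{a_k}$. For $p=P(q)$, the $k$-th coordinate of $\hat z_p$ has the law of $\operatorname{sign}(\mu_k(q)+\nu_kG_1)$. Also,
\[
r(z,p)=\frac1\ell\sum_k|\mu_k(p)|\,\mathbb I\big(z_k\mu_k(p)<0\big).
\]
Let $\nu>0$ be a median of the $\nu_k$: at least half of them are at most $\nu$, and at least half are at least $\nu$.

\emph{Step 1: a large triangle.}
We use a Fourier argument in the style of \citet{enflo}. Partition the coordinates into blocks $I_1,I_2,I_3$, each of size at least $\ell/5$. Let $y^i$ be $y$ with the block $I_i$ flipped. On $I_i$, the label $y^i$ disagrees with the other two.

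For uniform $y$, put $b_k=\E[y_k\varphi(y)]$. Since $\langle a_k,b_k\rangle=1$, we have $\norm{b_k}\ge s/\nu_k$. The function $y\mapsto\varphi(y^i)-\varphi(y^j)$ has Fourier coefficient $\pm2b_k$ at each $k\in I_i\cup I_j$. By Bessel's inequality,
\[
\E\sum_{i<j}\norm{\varphi(y^i)-\varphi(y^j)}^2\ge8\sum_k\norm{b_k}^2\ge\frac{4\ell s^2}{\nu^2}.
\]
We can therefore fix $y$ so that the longest side $h$ of the triangle with vertices $\varphi_i=\varphi(y^i)$ satisfies
\begin{equation}\label{eq:h}
h^2\ge\frac{4\ell s^2}{3\nu^2}.
\end{equation}

\emph{Step 2: bias.}
Number the vertices so that $w=\varphi_2-\varphi_3$ has length $h$. Let $q$ give masses $(\frac12,\frac14,\frac14)$ to $(y^1,y^2,y^3)$, and put $x=\Phi q-\varphi_1$. The other two sides are $2x\pm w/2$ and have length at most $h$. This gives $\norm x\le h/2$ and $|\langle x,w\rangle|\le h^2/4$. The squared distances from $\Phi q$ to the vertices are
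\[
t_1=\norm x^2,\qquad t_{2,3}=t_1+\frac{h^2}4\pm\langle x,w\rangle .
\]
So $t_2$ and $t_3$ are at least $t_1$, and one of them is at least $t_1+h^2/4$. By \eqref{eq:logder},
\[
\varrho:=\frac{R(t_1+h^2/4)}{R(t_1)}\ge1+\frac{h^2}{8\beta+4h^2}.
\]
Thus $p=P(q)$ gives $y^1$ a mass $p_1\le2/(3+\varrho)$, and
\begin{equation}\label{eq:gap}
1-2p_1\ge\frac{\varrho-1}{\varrho+3}\ge\frac{h^2}{32\beta+17h^2}.
\end{equation}
For $k\in I_1$, we have $|\mu_k(p)|=1-2p_1$ and $\mu_k(q)=0$. Each such coordinate is decoded wrongly with probability $1/2$, so $\varepsilon\ge(1-2p_1)/10$. If $h^2\ge2\beta$, then $\varepsilon\ge1/330$, and we are done. We may therefore assume that $h^2<2\beta$, in which case
\begin{equation}\label{eq:hbias}
\varepsilon\ge\frac{h^2}{660\beta}.
\end{equation}

\emph{Step 3: noise.}
Each coordinate changes along two of the three sides. So along some side, at least $\ell/3$ coordinates with $\nu_k\ge\nu$ change. Put $\tau=\min(\nu,1)$, and let $q$ give masses $(1\pm\tau)/2$ to the ends of this side.

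The two squared distances from $\Phi q$ differ by at most $\tau h^2\le2\tau\beta$. By \eqref{eq:logder}, the corresponding masses $p_\pm$ of $p=P(q)$ satisfy
\[
\frac{p_-}{p_+}\le e^{\tau}\,\frac{1-\tau}{1+\tau}\le\frac{1-\tau/2}{1+\tau/2}.
\]
The second inequality follows by comparing the power series of the logarithms. On each of the $\ell/3$ coordinates, we get $|\mu_k(p)|\ge\tau/2$ and $|\mu_k(q)|=\tau\le\nu_k$. Each is decoded wrongly with probability at least $\Prob(G_1>1)>0.158$. Hence $\varepsilon\ge\tau/38$.

If $\nu\ge1$, we are done. Otherwise, we combine $\varepsilon\ge\nu/38$ with \eqref{eq:h}, \eqref{eq:hbias} and $\beta\le2s^2d$:
\[
\varepsilon^3\ge\frac{\nu^2}{38^2}\cdot\frac{h^2}{660\beta}\ge\frac{2\ell}{3\cdot38^2\cdot660\,d}\ge\frac\ell{330^3d}.\qedhere
\]
\end{proof}

At $d=2\ell+1$, the floor is thus bounded below by a universal constant. Reaching a small excess risk $\varepsilon$ requires a dimension of order $\ell/\varepsilon^3$, and this dimension suffices. No coordinate-wise embedding improves on plain zero-padding by more than a constant factor.

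\section{Learning with a variance schedule}\label{sec:samples}

So far, the variance was fixed and the data were unlimited. One might hope to recover consistency by letting the variance depend on $m$, as the wide posterior of \citet[Sec.~4.3]{cantelobre} does. This section shows that the lower bounds survive.

We take a single input with $X(x)=1$, so that the linear model is well specified. Let $\hat u_m$ minimize \eqref{eq:objective} with $\sigma=\sigma_m$, on $m$ independent labels drawn from $p$. The expected excess risk is
\[
\Gi_m(p)=\E\,r\big(\dec(\hat u_m+\sigma_mG),p\big).
\]

\begin{theorem}[Arbitrary schedules]\label{thm:schedule}
Fix an ILE in $\R^d$, and deterministic sequences $\sigma_m>0$ and $0\le\lambda_m\to0$. If $\sigma_m\to s\in(0,\infty)$, then $\Gi_m(p)\to\Gi(p)$ for every $p$. For an arbitrary sequence $\sigma_m$, the quantity
\[
\sup_{p\in\Sigma}\ \limsup_{m\to\infty}\ \Gi_m(p)
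\]
obeys the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:hamming}, under their respective hypotheses. The constant $c$ may change, but still depends only on $\Delta$.
\end{theorem}

\begin{proof}
Pass to a subsequence with $\sigma_m\to s\in[0,\infty]$. By the first-order condition, $\hat u_m$ lies in the convex hull of $0$ and the $\varphi_y$. If $s<\infty$, the objective converges almost surely to $\sum_yp_yL_s(u-\varphi_y)$, uniformly on this hull. So $\hat u_m$ converges to the minimizer of the limit, whenever that minimizer is unique. For $0<s<\infty$, the Gaussian laws then converge in total variation, and $\Gi_m(p)\to\Gi(p)$.

If $s=\infty$, then $\Gi_m(p)\to\E\,r(\dec(G),p)$, because $\hat u_m/\sigma_m\to0$. This is also the limit of $\Gi(p)$ as the noise level tends to infinity, uniformly in $p$. The lower bounds pass to this limit.

Now let $s=0$. For a tied label, sampling and regularization change the bound \eqref{eq:force} by $o(1)$ almost surely. Since $1/4<1/3$, the proof of Proposition~\ref{prop:tie} still applies. It remains to treat Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:hamming}. We use the map $P$ with $R(t)=\sqrt t$.

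Suppose that the support of $q$ has a non-collinear image, that $\Phi q$ is not one of the $\varphi_y$, and that $z$ is the only optimum for $q$. Then $\Phi q$ is the unique geometric median of $P(q)$. Consequently,
\begin{equation}\label{eq:zero}
\Gi_m(P(q))\to r(z,P(q)).
\end{equation}
For the Hamming loss, take any triple $y^1,y^2,y^3$ as in Section~\ref{sec:hamming}, numbered as in Step 2. These labels are affinely independent, hence so are their embeddings. Let $q$ approach $(\frac12,\frac14,\frac14)$ with $q_1>\frac12$. The proof of \eqref{eq:gap} applies with $\beta=0$, so the limit in \eqref{eq:zero} approaches a value of at least $1/85$.

In case (c), suppose first that the embedding is not collinear. Then \eqref{eq:zero} applies on a dense subset of each $K_z^\circ$. Lemma~\ref{lem:bias} with $s_j=0$ bounds the supremum of its right side below, by a constant that depends only on $\Delta$.

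Finally, suppose that the embedding is collinear, and fix a wall normal $v$. Every $\Delta_z\cdot p$ is then an affine function of $v\cdot p$. So the entries of $v$ are distinct, and no cell has points strictly on both sides of $v\cdot p=0$. Since $n\ge4$, there are labels $a,b$ with $v_av_b<0$ and $|v_a|>|v_b|$. Choose $p$ on $\{a,b\}$ with $p_b>1/2$ and $p_a|v_a|>p_b|v_b|$. No output is optimal for both $p$ and $e_b$. The unique geometric median of $p$ is $\varphi_b$, so the prediction is optimal for $e_b$ with probability tending to one. Its regret under $p$ is then at least a positive constant that depends only on $\Delta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close by relating our results to the bound \eqref{eq:source} and to the quadratic surrogate.

\subsection{The bound at the learned posterior}
The excess risk can be made small by increasing $d$. The right side of \eqref{eq:source} cannot, even for the $0$--$1$ loss. With a single input, a fixed variance and unlimited data, its first term is the quantity bounded below.

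\begin{prop}[Floor of the bound]
For every ILE and every $s>0$,
\[
\sup_{p\in\Sigma}\ 2c_\Delta\,\E\norm{u(p)+sG-\Phi p}\ \ge\ \frac14\max_{z,a,b}|\Delta(z,a)-\Delta(z,b)| .
\]
\end{prop}

\begin{proof}
Take $z,a,b$ attaining the maximum, and let $\delta=\norm{\varphi_a-\varphi_b}$. The maximum is at most $c_\Delta\delta$, so it suffices to bound the expectation below by $\delta/8$. By convexity and symmetry, the expectation is at least $\norm{u(p)-\Phi p}$ and at least $s\,\E\norm G$.

The Gaussian Poincar\'e inequality gives $s\,\E\norm G\ge s\sqrt{d-1}\ge\sqrt\beta/2$. This settles the case $\beta\ge\delta^2/16$. Otherwise, let $p=P(\frac34e_a+\frac14e_b)$. By \eqref{eq:logder}, $R(9\delta^2/16)/R(\delta^2/16)\ge\sqrt5>2$, so $p_b\ge2/5$. Thus $\norm{u(p)-\Phi p}\ge(\frac25-\frac14)\delta>\delta/8$.
\end{proof}

For both the Hamming and the $0$--$1$ loss, there is thus a distribution for which the limiting bound is at least $1/4$, whatever the embedding and the fixed variance.

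\subsection{Comparison with the quadratic surrogate}
Our lower bounds do not contradict \eqref{eq:source}, and they are not information-theoretic. They locate the difficulty in the passage from \eqref{eq:source} to \eqref{eq:objective}. With a squared norm, replacing $g^*(x)$ by $\varphi(y)$ only adds a constant to the population objective. The map $P$ is then the identity, and the floor is zero for every loss, in agreement with \citet{ciliberto}. Without the square, the replacement moves the minimizer.

This changes the role of the dimension. The penalty in \eqref{eq:source} favors the Hamming loss over the $0$--$1$ loss, because its embedding is smaller \citep[Sec.~4.4]{cantelobre}. For the derived algorithms, the floor points the other way. It vanishes for the $0$--$1$ loss, and for the Hamming loss it becomes small only when $d$ is much larger than $\ell$.

\subsection{Remaining cases}
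For losses that are neither prime nor rank-based, we have only placed the floor between $d^{-1/2}$ and $d^{-1/3}$. For Hamming embeddings that are not coordinate-wise, Corollary~\ref{cor:proper} gives the order in $d$, but not the dependence on $\ell$. Finally, all our results concern isotropic Gaussian posteriors and the ILE decoder. They do not cover anisotropic posteriors or other decoding rules.

\end{document}
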